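# Shift-coupling and the structure of nearly periodic Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that soon after the ergodic averages of a Markov chain have converged, the chain behaves like a random walk on a cycle. The state space is any standard Borel space. Suppose the mean of the first $L$ transition laws is within $\epsilon^2$ of stationarity in total variation, on average over a stationary starting point. Then there is an $m<3L$ such that, for all $n\ge 28\epsilon^{-4}L\log(eL)$, the $n$-step kernel is within $O(\epsilon)$, in the same averaged sense, of the following rule: read a phase in $\mathbf Z_m$ from the current state, add an independent increment, and draw a new state given the new phase. The constants are absolute, reversibility is not assumed, and the logarithm cannot be removed. When the averages converge at rate $D/n$, the limiting convergence profiles on time scales $t\ge D(\log t)^{321}$ are exactly those of continuous-time random walks on cycles.

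**Keywords.** shift-coupling, near-periodicity, cyclic decomposition, non-reversible Markov chain, entropy, limit profile.

## 1. INTRODUCTION.

Roberts and Rosenthal (1997) used the shift-coupling of Aldous and Thorisson (1993) to bound the distance from the ergodic average $\frac1n\sum_{k=1}^n\mathcal L(X_k)$ to the stationary distribution $\pi$. Their bounds are unaffected by near-periodicity of the chain, and in exchange they give no information about $\mathcal L(X_n)$. This raises the question of what near-periodicity is. What can a chain still remember once its averages have converged?

In the limit $n\to\infty$ the answer is classical. A positive Harris chain remembers its cyclic class and nothing else (see Meyn and Tweedie, 1993), and Berbee (1979) proved an analogue for stationary sequences. These results say nothing at a finite time, and the period can be destroyed by an arbitrarily small change in the kernel. Moreover, a chain can be far from any periodic one and still converge much more slowly than its averages. The lazy one-way walk on a circle is an example, and Chatterjee (2023) exhibits a similar separation of time scales for walks on higher-dimensional tori.

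The quantitative literature compares time scales. For finite reversible chains, Peres and Sousi (2015) and Hermon and Peres (2017) showed that averaging over two consecutive times deals with near-periodicity. Without reversibility, convergence of averages has been characterised by hitting times (Oliveira, 2012; Peres and Sousi, 2015; Hermon, 2023) and by a singular value of the generator (Chatterjee, 2023). Eberle and Lörler (2026) showed that the ordinary $L^2$ relaxation time is comparable to the averaged relaxation time of the two-point motion. We know of no earlier result that describes the transition probabilities of a general chain between the two time scales.

Here we give such a description. If the averages over $L$ steps have converged, then at every time $n$ beyond a multiple of $L\log(eL)$, and for most $x$,
$$P^n(x,\cdot)\ \approx\ \sum_{l\in\mathbf Z_m}\mu_n(l)\,\pi_{\phi(x)+l}(\cdot),\qquad \mu_{n+n'}\approx\mu_n*\mu_{n'} ,$$
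in total variation. The cycle has length $m<3L$. The measures $\pi_j$ take the place of the cyclic classes, and $\phi(x)$ is the phase of $x$. None of these three depends on $n$. The correspondence also nearly preserves distances, so questions about the chain in this range become questions about convolutions on $\mathbf Z_m$. The result is structural: the construction is not an algorithm, and the constants are not meant for numerical use.

Section 2 combines an entropy estimate with a shift-coupling to find an approximate period. Section 3 constructs the cycle and proves the main result, Theorem 3, together with a refinement in which the increments come from a continuous-time walk. Section 4 treats drift and minorization conditions, limit profiles, and plateaus of the distance to stationarity, and shows that the logarithm is necessary.

## 2. BOUNDS FROM ERGODIC AVERAGES.

Let $P$ be a transition kernel on a standard Borel space $\mathcal X$, with stationary distribution $\pi$. Fix a version $\hat P$ of its time reversal, so that $\pi(dx)P(x,dy)=\pi(dy)\hat P(y,dx)$. Write $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. We repeatedly use that this distance is convex, and that it cannot increase when one kernel is applied to both measures. The constant $C$, and all constants in $O(\cdot)$, are absolute.

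Fix a burn-in $b\ge0$ and a window length $L\ge1$, both integers. Set
$$\Delta(\nu)=\Big\|\frac1L\sum_{k=b+1}^{b+L}\nu P^k-\pi\Big\|,\qquad \Delta(x)=\Delta(\delta_x).$$
Our standing assumption is that, for some $0<\epsilon\le1$,
$$\int\Delta(x)\,\pi(dx)\ \le\ \epsilon^2. \tag{$*$}$$
For a stationary chain and an independent $U$ uniform on $\{b+1,\dots,b+L\}$, this integral equals $\|\mathcal L(X_0,X_U)-\pi\times\pi\|$. Hence $(*)$ holds for $\hat P$ as well.

We first show that observing $k$ further steps hardly changes our prediction of the distant future. The method of entropy increments is familiar from the study of harmonic functions (Kaimanovich and Vershik, 1983; Benjamini, Duminil-Copin, Kozma and Yadin, 2015). The role of $(*)$ is to limit the available entropy to $\log(eL)$.

**Lemma 1.** *Assume $(*)$, and let $\{X_k\}$ be stationary. For $k\ge1$ and $n\ge2(b+L)$,*
$$\mathbf E\,\|P^n(X_k,\cdot)-P^{n+k}(X_0,\cdot)\|\ \le\ \epsilon^2+\sqrt{k\log(eL)/n}.$$
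*The same bound holds for the reversed chain.*

**Proof.** Put $n_0=b+L$. The mass of $(P^i(x,\cdot)-L\pi)^+$ is non-increasing in $i$. Also
$$\sum_{i=b+1}^{n_0}\big(P^i(x,\cdot)-L\pi\big)^+\ \le\ \Big(\sum_{i=b+1}^{n_0}P^i(x,\cdot)-L\pi\Big)^+,$$
and the right side has mass $L\Delta(x)$. So the term $i=n_0$ has mass at most $\Delta(x)$.

Let $g(x,y)\in[0,L]$ be a jointly measurable density of $P^{n_0}(x,\cdot)\wedge L\pi$ with respect to $\pi$. For $t\ge n_0$ put $g_t(x,y)=\int P^{t-n_0}(x,dz)\,g(z,y)$. Then $P^t(x,dy)\ge g_t(x,y)\pi(dy)$, and the missing mass has $\pi$-average at most $\epsilon^2$.

Let $Y\sim\pi$ be independent of the chain, and set
$$I_t=\mathbf E\big[g_t(X_0,Y)\log g_t(X_0,Y)\big]\in[-1/e,\ \log L].$$
Write $G=g_t(X_k,Y)$ and $G'=g_{t+k}(X_0,Y)$. Since $G'=\mathbf E(G\mid X_0,Y)$, we have $\mathbf E[G\log(G/G')]=I_t-I_{t+k}$. As $\mathbf EG=\mathbf EG'\le1$, Pinsker's inequality gives $(\mathbf E|G-G'|)^2\le2(I_t-I_{t+k})$. Therefore
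$$\mathbf E\,\|P^t(X_k,\cdot)-P^{t+k}(X_0,\cdot)\|\ \le\ \epsilon^2+\sqrt{(I_t-I_{t+k})/2}.$$
At least $n/(2k)$ of the times $t=n_0,n_0+k,n_0+2k,\dots$ are at most $n$. For one of them, $I_t-I_{t+k}\le2k\log(eL)/n$. The left side of the last display is non-increasing in $t$, so the result follows. ∎

From now on let
$$M=\big\lceil 6\epsilon^{-4}(b+L)\log(eL)\big\rceil .$$
For $n\ge M$, the bound in Lemma 1 is
$$\text{at most }2\epsilon^2\ \text{ if }k\le3(b+L),\qquad \text{at most }2\epsilon\ \text{ if }k\le6(b+L)/\epsilon. \tag{1}$$

Next we shift-couple the chain with a copy of itself. By Lemma 1, the shift at which the two copies meet must be an approximate period.

**Proposition 2.** *Assume $(*)$. There is an integer $m$ with $L<m<3L$ such that, for all $n\ge2M$,*
$$\int\|P^n(x,\cdot)-P^{n+m}(x,\cdot)\|\,\pi(dx)=\int\|\hat P^n(x,\cdot)-\hat P^{n+m}(x,\cdot)\|\,\pi(dx)\ \le\ 11\epsilon^2 .$$

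**Proof.** Both integrals equal $\|\mathcal L(X_0,X_n)-\mathcal L(X_0,X_{n+m})\|$ for the stationary chain, so it suffices to bound the first.

Let $U$ be uniform on $\{b+1,\dots,b+L\}$ and $U'$ uniform on $\{b+2L+1,\dots,b+3L\}$. Given a point $x$, draw $Z\sim P^U(x,\cdot)$ and $Z'\sim P^{U'}(x,\cdot)$. Put
$$\eta(x)=\mathbf E\|P^M(Z,\cdot)-P^{M+U}(x,\cdot)\|,$$
and define $\eta'(x)$ in the same way from $(U',Z')$. By $(*)$ and (1), we may fix $x$ with $3\Delta(x)+3\eta(x)+\eta'(x)\le11\epsilon^2$.

The laws of $Z$ and $Z'$ are each within $\Delta(x)$ of $\pi$. So the pairs $(U,Z)$ and $(U',Z')$ can be coupled with $\mathbf P(Z\ne Z')\le2\Delta(x)$. Then
$$\mathbf E\|P^{M+U}(x,\cdot)-P^{M+U'}(x,\cdot)\|\ \le\ \gamma:=2\Delta(x)+\eta(x)+\eta'(x).$$
Choose values of $U$ and $U'$ for which this distance is at most $\gamma$, and let $m$ be their difference. Then $L<m<3L$, and $\|P^t(x,\cdot)-P^{t+m}(x,\cdot)\|\le\gamma$ for all $t\ge M+b+L$.

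For $n\ge2M$, comparing with $P^{n+U}(x,\cdot)$ and $P^{n+m+U}(x,\cdot)$ gives
$$\mathbf E\|P^n(Z,\cdot)-P^{n+m}(Z,\cdot)\|\le2\eta(x)+\gamma .$$
Replacing the law of $Z$ by $\pi$ costs at most $\Delta(x)$. ∎

## 3. RANDOM WALKS ON A CYCLE.

Assume $(*)$ and take $m$ from Proposition 2. Let $u$ be the uniform distribution on $\mathbf Z_m$. Our substitutes for the cyclic classes will be ergodic averages along residue classes modulo $m$, started from one well-chosen point $o$.

*The classes.* Let $R=\lceil1/\epsilon\rceil$ and let $T$ be uniform on $\{b+1,\dots,b+Rm\}$. Note that $T\le6(b+L)/\epsilon\le M$. Given $o\in\mathcal X$, draw $Z\sim P^T(o,\cdot)$ and consider the five quantities
$$\Delta(o),\qquad \mathbf E\|P^M(Z,\cdot)-P^{M+T}(o,\cdot)\|,\qquad \mathbf E\|\hat P^{3M}(Z,\cdot)-\hat P^{3M-T}(o,\cdot)\|,$$
$$R\,\|P^{2M}(o,\cdot)-P^{2M+m}(o,\cdot)\|,\qquad R\,\|\hat P^{2M}(o,\cdot)-\hat P^{2M+m}(o,\cdot)\|.$$
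By $(*)$, (1) and Proposition 2, their means over $o\sim\pi$ are at most $\epsilon^2$, $2\epsilon$, $2\epsilon$, $22\epsilon$ and $22\epsilon$. (For the third, note that the stationary reversed chain goes from $Z$ to $o$ in $T$ steps.) Fix a point $o$ at which their sum is at most $49\epsilon$.

Let $J=T\bmod m$, which has law $u$, and define
$$\pi_j=\mathcal L(Z\mid J=j)=\frac1R\sum_{\substack{b<t\le b+Rm\\ t\equiv j\ (\mathrm{mod}\ m)}}P^t(o,\cdot).$$
For a distribution $a$ on $\mathbf Z_m$, write $\pi[a]=\sum_ja(j)\pi_j$.

For $0\le k\le m$, the sums defining $\pi_jP^k$ and $\pi_{j+k}$ differ in at most one term. Cutting the range of $T$ into blocks of length $L$ shows that $\|\pi[u]-\pi\|\le\Delta(o)+L/(Rm)$. Thus
$$\|\pi_jP^k-\pi_{j+k}\|\le\epsilon\quad(0\le k\le m),\qquad \|\pi[u]-\pi\|=O(\epsilon). \tag{2}$$

*The phase predicts the future and the past.* We claim that, for $n\ge3M$ and $0\le k\le m$,
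$$\mathbf E\|P^{2M}(Z,\cdot)-\pi_JP^{2M}\|=O(\epsilon), \tag{3}$$
$$\mathbf E\|\hat P^{n+k}(Z,\cdot)-\pi_{J-k}\hat P^n\|=O(\epsilon). \tag{4}$$

To prove (4), take a second pair $(T',Z')$, conditionally independent of $(T,Z)$ given $J$, drawn from the law of $(T,Z)$ conditioned on $T'\equiv J-k$. Unconditionally it has the same law as $(T,Z)$. By convexity, the left side of (4) is at most $\mathbf E\|\hat P^{n+k}(Z,\cdot)-\hat P^n(Z',\cdot)\|$. By the third of the five quantities, these two measures are on average within $O(\epsilon)$ of $\hat P^{n+k-T}(o,\cdot)$ and $\hat P^{n-T'}(o,\cdot)$. The two exponents are at least $2M$, and differ by a multiple of $m$ of size at most $Rm$. So the fifth quantity bounds the remaining distance.

The proof of (3) is the same, with $k=0$ and with the second and fourth quantities.

*The increments.* Couple $(J,Z)$ with a variable $\tilde Z\sim\pi$ so that $\mathbf P(Z\ne\tilde Z)=O(\epsilon)$, which is possible by (2). Define kernels
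$$\Psi(j,\cdot)=\mathcal L(\tilde Z\mid J=j),\qquad \Phi(x,\cdot)=\mathcal L(J\mid\tilde Z=x),\qquad S(j,\cdot)=\delta_{j+1}.$$
The average over $j$ of $\|\Psi(j,\cdot)-\pi_j\|$ is $O(\epsilon)$.

Each of $P,\hat P,\Phi,\Psi,S$ carries the reference measure of its domain ($\pi$ or $u$) to that of its range. For two such kernels, write $K\approx K'$ if $\|K(x,\cdot)-K'(x,\cdot)\|$ has mean $O(\epsilon)$ under the reference measure. This relation is preserved by composing on either side with another such kernel. The mean is the distance between the two joint laws, so the relation is also preserved by time reversal. Reversal inverts the order of a product and exchanges $P\leftrightarrow\hat P$, $\Phi\leftrightarrow\Psi$ and $S\leftrightarrow S^{-1}$.

In (4) we may replace $Z$ by $\tilde Z$ and $\pi_j$ by $\Psi(j,\cdot)$. Conditioning on $J$ then gives $\Psi\hat P^{n+k}\approx S^{-k}\Psi\hat P^n$. Conditioning instead on $\tilde Z$, with $k=0$, gives $\hat P^n\approx\Phi\Psi\hat P^n$. Reversing these two relations, and recalling (2), we have for $n\ge3M$ and $0\le k\le m$
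$$P^{n+k}\Phi\approx P^n\Phi S^k,\qquad P^n\approx P^n\Phi\Psi,\qquad \Psi P^k\approx S^k\Psi. \tag{5}$$

Let $K_n=\Psi P^n\Phi$, a stochastic matrix on $\mathbf Z_m$. By (5), $S^kK_n\approx K_{n+k}\approx K_nS^k$. Averaging over $k$ gives
$$K_n\ \approx\ \Gamma_n:=\frac1m\sum_{k=0}^{m-1}S^kK_nS^{-k}. \tag{6}$$
The matrix $\Gamma_n$ commutes with $S$, so $\Gamma_n(i,j)=\mu_n(j-i)$ for a distribution $\mu_n$ on $\mathbf Z_m$. The middle relation of (5) gives $K_{n+n'}\approx K_nK_{n'}$. Hence, for $n,n'\ge3M$ and $0\le k\le m$,
$$\|\mu_{n+n'}-\mu_n*\mu_{n'}\|=O(\epsilon),\qquad \|\mu_{n+k}-\mu_n*\delta_k\|=O(\epsilon). \tag{7}$$

The same relation gives $\Psi P^n\approx K_n\Psi\approx\Gamma_n\Psi$. So $\|\pi_jP^n-\pi[\delta_j*\mu_n]\|=O(\epsilon)$ for at least one $j$. Applying $P^k$ and using (2) extends this to every $j$, at a cost of $2\epsilon$. By convexity, for every distribution $a$ and every $n\ge3M$,
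$$\|\pi[a]P^n-\pi[a*\mu_n]\|=O(\epsilon). \tag{8}$$

*Distances.* Let $\alpha=a*\mu_n$ and $\alpha'=a'*\mu_n$, with $n\ge 3M$. Clearly $\|\pi[\alpha]-\pi[\alpha']\|\le\|\alpha-\alpha'\|$. For the other direction, applying $P^k\Phi$ and using (2) gives
$$\|\pi[\alpha]-\pi[\alpha']\|\ \ge\ \|\pi[\alpha S^k]\Phi-\pi[\alpha'S^k]\Phi\|-2\epsilon\qquad(0\le k<m).$$
We average this over $k$. The translates of any distribution average to $u$, so $\pi[\alpha S^k]\Phi$ may be replaced by $\alpha S^k\Psi\Phi=aS^k\Gamma_n\Psi\Phi$ at a mean cost of $O(\epsilon)$. By (5) and (6), $\Gamma_n\Psi\Phi\approx K_n\Psi\Phi\approx K_n\approx\Gamma_n$. So, for the same reason, it may then be replaced by $aS^k\Gamma_n=\alpha S^k$. Treating $\alpha'$ likewise, we get
$$0\ \le\ \|\alpha-\alpha'\|-\|\pi[\alpha]-\pi[\alpha']\|\ \le\ O(\epsilon). \tag{9}$$

*Starting points.* Put $f_j(n)=\int\pi_j(dx)\|P^n(x,\cdot)-\pi_jP^n\|$, which is non-increasing in $n$. By (3), $f_i(2M)=O(\epsilon)$ for some $i$. Convexity and (2) give $f_j(n+k)\le f_{j+k}(n)+2\epsilon$ for $0\le k<m$. Since $m\le M$,
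$$f_j(n)=O(\epsilon)\qquad\text{for all }j\text{ and all }n\ge3M. \tag{10}$$
Let $h(x)=\min_j\|P^{3M}(x,\cdot)-\pi_jP^{3M}\|$, and let $\phi(x)\in\{0,\dots,m-1\}$ be the least minimiser. By (10) and (2),
$$\int h\,d\pi=O(\epsilon),\qquad \|P^n(x,\cdot)-\pi_{\phi(x)}P^n\|\le h(x)\quad(n\ge3M). \tag{11}$$

It remains to treat a general initial distribution $\nu$. Let $1\le k\le b+L$. For the stationary chain, (1) and (11) give
$$\mathbf E\|\pi_{\phi(X_k)}P^{3M}-\pi_{\phi(X_0)}P^{3M+k}\|=O(\epsilon).$$
So the distance is $O(\epsilon)$ for some pair of indices, and by (2) it is $O(\epsilon)$ for every translate of that pair. Thus for each $j$ there is a $j'=j'(j,k)$ with $\|\pi_jP^{3M}-\pi_{j'}P^{3M+k}\|=O(\epsilon)$.

Now let $U$ be uniform on $\{b+1,\dots,b+L\}$, draw $Y\sim\nu P^U$, and let $a$ be the law of $j'(\phi(Y),U)$. We have $\nu P^n=\mathbf E\,P^{n-U}(Y,\cdot)$ and $\mathbf Eh(Y)\le\Delta(\nu)+O(\epsilon)$. For $n\ge4M$ we have $n-U\ge3M$, and so
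$$\|\nu P^n-\pi[a]P^n\|\le\Delta(\nu)+O(\epsilon). \tag{12}$$

Statements (2) and (7)–(12) together prove our main result.

**Theorem 3.** *Let $P$ be a Markov kernel on a standard Borel space, with stationary distribution $\pi$, satisfying $(*)$. Put $N=4M\le28\epsilon^{-4}(b+L)\log(eL)$. There are an integer $m$ with $L<m<3L$, distributions $\pi_j$ ($j\in\mathbf Z_m$) on $\mathcal X$, distributions $\mu_n$ ($n\ge N$) on $\mathbf Z_m$, and a measurable map $\phi:\mathcal X\to\mathbf Z_m$, such that the following hold for all $j$, all $n,n'\ge N$ and all $0\le k\le m$.*

(i) *(cyclic motion)* $\ \|\pi_jP^k-\pi_{j+k}\|\le\epsilon$ *and* $\|\pi[u]-\pi\|\le C\epsilon$.

(ii) *(transition probabilities)*
$$\int\pi(dx)\,\sup_{t\ge N}\|P^t(x,\cdot)-\pi[\delta_{\phi(x)}*\mu_t]\|\le C\epsilon,\qquad \int\pi_j(dx)\,\|P^n(x,\cdot)-\pi[\delta_j*\mu_n]\|\le C\epsilon .$$

(iii) *(increments)* $\ \|\mu_{n+n'}-\mu_n*\mu_{n'}\|\le C\epsilon$ *and* $\|\mu_{n+k}-\mu_n*\delta_k\|\le C\epsilon$.

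(iv) *(distances) For all distributions $a,a'$ on $\mathbf Z_m$,*
$$0\le\|a*\mu_n-a'*\mu_n\|-\|\pi[a*\mu_n]-\pi[a'*\mu_n]\|\le C\epsilon .$$

(v) *(arbitrary start) For each distribution $\nu$ on $\mathcal X$ there is a distribution $a$ on $\mathbf Z_m$, not depending on $n$, with*
$$\|\nu P^n-\pi[a*\mu_n]\|\le\Delta(\nu)+C\epsilon .$$

The theorem also describes the chain at several times jointly.

**Corollary 4.** *In the setting of Theorem 3, let $X_0\sim\nu$, and let $0=t_0<t_1<\dots<t_r$ have gaps at least $N$. Let $J_0\sim a$, with $a$ as in* (v)*, and let the increments $J_i-J_{i-1}\sim\mu_{t_i-t_{i-1}}$ be independent of each other and of $J_0$. Given this walk, draw $Y_i\sim\pi_{J_i}$ independently. Then*
$$\|\mathcal L(X_{t_1},\dots,X_{t_r})-\mathcal L(Y_1,\dots,Y_r)\|\le\Delta(\nu)+Cr\epsilon .$$

**Proof.** Let $H_i$ be the law of the sequence which begins with $Y_1,\dots,Y_i$ and then continues from $Y_i$ by the transitions of the chain. By (v), $H_1$ is within $\Delta(\nu)+C\epsilon$ of $\mathcal L(X_{t_1},\dots,X_{t_r})$.

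With $n=t_{i+1}-t_i$, the laws $H_i$ and $H_{i+1}$ differ only in drawing the next entry from $P^n(Y_i,\cdot)$ or from $\pi[\delta_{J_i}*\mu_n]$. Since $Y_i\sim\pi_{J_i}$, the second part of (ii) gives $\|H_i-H_{i+1}\|\le C\epsilon$. Finally, $H_r=\mathcal L(Y_1,\dots,Y_r)$. ∎

**Remarks.**

1. Write $d(n)=\int\|P^n(x,\cdot)-\pi\|\,\pi(dx)$. Parts (i), (ii) and (iv), with $a'=u$, give
$$\int\sup_{n\ge N}\Big|\,\|P^n(x,\cdot)-\pi\|-\|\mu_n-u\|\,\Big|\;\pi(dx)=O(\epsilon). \tag{13}$$
So after time $N$, most starting points share a single convergence curve, and $d(n)=\|\mu_n-u\|+O(\epsilon)$. By (v), no initial law $\nu$ exceeds this curve by more than $\Delta(\nu)+O(\epsilon)$.

2. By (ii) and (iii), $P^{N+m-\phi(x)}(x,\cdot)$ is on average within $O(\epsilon)$ of $\pi[\mu_N]$, which does not depend on $x$. Hence two chains with starting points drawn from $\pi$ can be shift-coupled, with probability $1-O(\epsilon)$, at the epochs $N+m-\phi(X_0)$ and $N+m-\phi(X_0')$. Each epoch is determined by that chain's own starting point.

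3. The $\pi_j$ need not be mutually singular, and $m$ need not be minimal. For independent sampling from $\pi$, all the $\pi_j$ equal $\pi$.

Theorem 3 makes $\{\mu_n\}$ an approximate convolution semigroup. We now replace it, over a long range of times, by an exact one: rotation at unit speed plus compound Poisson noise. For this we assume the kind of bound that shift-coupling supplies, namely that for some $D\ge1$,
$$\int\Big\|\frac1n\sum_{k=1}^nP^k(x,\cdot)-\pi\Big\|\,\pi(dx)\le\frac Dn\qquad\text{for all }n\ge1. \tag{$**$}$$
We have not tried to optimise the exponents below.

**Theorem 5.** *There is an absolute constant $w_0$ with the following property. Assume $(**)$, and let $w\ge\max(w_0,\log t)$ and $t\ge Dw^{320}$. Then Theorem 3 applies with $b=0$, $\epsilon=w^{-3}$ and $L=\lceil tw^{-20}\rceil$, and gives $N\le t$. Moreover, there is a continuous-time random walk on $\mathbf Z_m$, started at $0$ and with total jump rate at most $1/w$, whose laws $\rho_s$ satisfy*
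$$\|\mu_n-\delta_n*\rho_n\|\le C/w\qquad\text{for all integers }n\in[t,wt].$$

**Proof.** We have $D/L\le\epsilon^2$, $\log(eL)\le2w$ and $N=O(tw^{-7})$, which gives the first assertion. We construct two kinds of jump.

For the first, put $\ell=\lceil tw^{-43}\rceil$. Apply Theorem 3 a second time, with $b=0$, $\epsilon'=w^{-45}$ and $L'=\lceil Dw^{90}\rceil$. This gives a shorter cycle, of length $m'=O(Dw^{90})$, with increments $\mu'_n$ and threshold $N'=O(Dw^{271})$. Thus $N'\le\ell\le N$.

Let $\beta$ be $\mu'_\ell$, regarded as a law on the integers $\{0,\dots,m'-1\}$, and let $B=\sum_k\beta(k)P^k$. By (iii), $\mu'_{N+\ell}$ is within $O(\epsilon')$ of $\sum_k\beta(k)\mu'_{N+k}$. So by (ii), the kernels $P^{N+\ell}$ and $P^NB$ are at mean distance $O(\epsilon')$. Since $B$ commutes with $P$, telescoping shows that $P^{N+r\ell}$ and $P^NB^r$ are at mean distance $O(r\epsilon')$.

Suppose $r\ell\le2wt$. Then $r\epsilon'=O(1/w)$ and $rm'\le m$. Return to the long cycle, compose on the left with $\Psi$ and on the right with $\Phi$, and use (6) and (7). Reading $\beta$ modulo $m$, we obtain
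$$\|\mu_{N+r\ell}-\mu_N*\beta^{*r}\|=O(1/w).$$

Now let $t\le n\le wt$, and let $r$ be Poisson with mean $n/\ell$. By Chebyshev's inequality, $|r\ell-n|\le L$ except with probability $n\ell/L^2=O(w^{-2})$. On this event, (iii) shows that $\mu_{N+n}$ is within $O(\epsilon)$ of $\mu_{N+r\ell}*\delta_{n-r\ell}$. Averaging over $r$ gives
$$\|\mu_{N+n}-\mu_N*\delta_n*\rho^{(1)}_n\|=O(1/w), \tag{14}$$
where $\rho^{(1)}$ is the walk with jump law $\beta*\delta_{-\ell}$ and rate $1/\ell$.

The second kind of jump absorbs the factor $\mu_N$. Put $n_1=\lceil t/2\rceil$. Lemma 1 gives
$$\mathbf E\|P^{n_1}(X_N,\cdot)-P^{n_1+N}(X_0,\cdot)\|=O(w^{-3}).$$
By (ii), (iii) and (iv), there are therefore $i,i'$ with $\|\delta_i*\mu_{n_1}-\delta_{i'}*\mu_N*\mu_{n_1}\|=O(w^{-3})$. Put $c=i-i'$ and $\sigma=\mu_N*\delta_{-c}$. Convolving with $\mu_{n-n_1}$ and using (iii), we find
$$\|\sigma*\mu_n-\mu_n\|=O(w^{-3})\qquad(n\ge t). \tag{15}$$

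In particular, $\mu_{N+n}$ is within $O(w^{-3})$ of $\mu_n*\delta_c$. So (14) says that $\mu_n$ is within $O(1/w)$ of $\sigma*\delta_n*\rho_n^{(1)}$. Using (15) a further $j-1$ times,
$$\|\mu_n-\sigma^{*j}*\delta_n*\rho^{(1)}_n\|=O(w^{-1}+jw^{-3})\qquad(j\ge1).$$
Let $j$ be Poisson with mean $nw/t\in[w,w^2]$, so that $\mathbf P(j=0)\le e^{-w}$. Averaging over $j$ proves the theorem, where $\rho$ has the jumps of $\rho^{(1)}$ together with jumps of law $\sigma$ at rate $w/t$. Its total rate is $1/\ell+w/t\le1/w$. ∎

## 4. EXAMPLES AND APPLICATIONS.

### 4.1. Hitting times, drift and minorization.

The ergodic averages of a positive Harris chain converge in total variation. So every such chain satisfies $(*)$, for any $\epsilon$, once $L$ is large. Two results of Roberts and Rosenthal (1997) make this quantitative.

Their Corollary 3 states that, for a finite irreducible chain and any starting point $x$,
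$$\Big\|\frac1n\sum_{k=1}^nP^k(x,\cdot)-\pi\Big\|\le\frac1n\sum_y\pi(y)\,\mathbf E_x(T_y), \tag{16}$$
where $T_y$ is the hitting time of $y$.

Their Theorem 4 assumes a function $V\ge1$ with $PV\le\lambda V+\Lambda\mathbf 1_A$, where $\lambda<1$ and $A$ is a sublevel set of $V$ on which a one-step minorization holds. It bounds the left side of (16) by $D_0V(x)/n$, with $D_0$ explicit in the drift and minorization constants. Since $\int V\,d\pi\le\Lambda/(1-\lambda)$, condition $(**)$ holds with $D=\max(1,D_0\Lambda/(1-\lambda))$.

Under $(**)$ we may take $b=0$ and $L=\lceil D/\epsilon^2\rceil$. Theorem 3 then gives a cycle of length $O(D/\epsilon^2)$, valid from time $O(\epsilon^{-6}D\log(eD/\epsilon))$ onwards. In the drift setting, the error in (v) from a fixed starting point $x$ is at most $\epsilon^2V(x)+C\epsilon$. So these hypotheses, with no aperiodicity condition added, determine the form of the individual laws $\mathcal L(X_n)$.

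### 4.2. Limit profiles.

Theorem 5 has a converse, and together they identify the possible convergence curves.

**Corollary 6.** *For a function $F:(0,\infty)\to[0,1]$, the following are equivalent.*

(a) *There are chains satisfying $(**)$ with constants $D_i$, and times $t_i\to\infty$ with $t_i\ge D_i(\log t_i)^{321}$, such that $d_i(\lceil st_i\rceil)\to F(s)$ for every $s>0$.*

(b) *There are continuous-time random walks on finite cyclic groups whose laws satisfy $\|\rho^i_s-u\|\to F(s)$ for every $s>0$.*

**Proof.** Assume (a). Apply Theorem 5 with $w=\log t_i$ and $t=t_i/\sqrt w$. For fixed $s$ and large $i$, the time $n=\lceil st_i\rceil$ lies in $[t,wt]$. By (13), $d_i(n)=\|\rho_n-u\|+o(1)$. The jump rate tends to $0$, so $\rho_n$ may be replaced by $\rho_{st_i}$. Speeding up the walk by the factor $t_i$ gives (b).

Assume (b), with groups $\mathbf Z_{m_i}$. Choose $t_i\to\infty$ so large that $t_i\ge em_i(\log t_i)^{321}$ and the jump rate of $\rho^i$ is at most $t_i/(im_i)$. Consider the chain on $\mathbf Z_{m_i}$ with step law $\delta_1*\rho^i_{1/t_i}$. With probability at least $1/e$, a block of $m_i$ steps contains no jump and so visits every state. Mean hitting times are thus at most $em_i$, and (16) gives $(**)$ with $D_i=em_i$. Finally, $d_i(\lceil st_i\rceil)=\|\rho^i_s-u\|+O(1/i)$. ∎

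### 4.3. Plateaus of the distance to stationarity.

For a positive Harris chain of period $q$, we have $d(n)\to1-1/q$. The next result is a finite-time form of this fact: after time $N$, the distance can pause only near these values. It illustrates how Theorem 3 brings additive combinatorics to bear on general chains. The last part of the proof is a standard argument, in the spirit of Fournier (1977), using Freiman's observation on sets with few differences (see Tao and Vu, 2006).

**Corollary 7.** *For each $\eta>0$ there is an $\epsilon>0$ with the following property. If $(*)$ holds, $n\ge N$ and $d(n)-d(2n)\le\epsilon$, then $|d(n)-(1-1/q)|\le\eta$ for some positive integer $q$.*

**Proof.** By (13) and (iii), it suffices to consider a sequence of distributions $\mu$ on finite cyclic groups such that $\theta=\|\mu-u\|$ converges and $\theta-\|\mu*\mu-u\|\le\delta$, where $0<\delta\to0$. We must show that $\lim\theta$ lies in the closure of $\{1-1/q:q\ge1\}$. We may assume that $0<\lim\theta<1$.

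Take integrals and convolutions with respect to $u$. Let $f=d\mu/du$, $g=(f-1)^+$ and $s=\min(f,1)$, so that $\int g=\theta$ and $\int s=1-\theta$. Since $f*f-1=g*f-(1-s*f)$,
$$\delta\ \ge\ \int\min(g*f,\ 1-s*f)\ \ge\ \int(g*s)(1-s*f).$$
The second inequality holds because $g*f\ge g*s$, and both factors on the right lie in $[0,1]$.

Let $\kappa(z)=\int s(x)s(x+z)\,u(dx)$, so that $0\le\kappa\le\kappa(0)\le1-\theta$. The last integral equals $\iint g(y)f(z)\,[1-\theta-\kappa(y-z)]$. Hence, for some $y$,
$$\int[1-\theta-\kappa(y-z)]\,\mu(dz)\le\delta/\theta .$$
In particular $\kappa(0)=1-\theta-o(1)$.

Let $A=\{z:\|s-s(\cdot+z)\|_{L^2(u)}\le\delta^{1/4}\}$. The square of this norm is $2(\kappa(0)-\kappa(z))$. So Markov's inequality gives $\mu(y-A)=1-o(1)$, and therefore $u(A)\ge1-\theta-o(1)$. On $A-A$ the norm is at most $2\delta^{1/4}$, so $\kappa\ge1-\theta-o(1)$ there. As $\int\kappa=(1-\theta)^2$, we get $u(A-A)\le1-\theta+o(1)$.

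Eventually, then, $|A-A|<\frac32|A|$. For $z=x-x'$ with $x,x'\in A$,
$$|A\cap(A+z)|=|(A-x)\cap(A-x')|\ge2|A|-|A-A|>|A|/2 .$$
Thus $A+z$ and $A+z'$ intersect whenever $z,z'\in A-A$, which says that $A-A$ is a subgroup. Its density is the reciprocal of an integer, and equals $1-\theta+o(1)$. ∎

### 4.4. The logarithm is necessary.

Let $p$ be a large prime, and let $r$ be the largest integer with $16^r<p$. Choose $g_1,\dots,g_r\in\mathbf Z_p$ such that $\sum z_ig_i\ne0$ for every non-zero $z\in\mathbf Z^r$ with $\sum|z_i|\le2r$. A uniformly random choice succeeds with positive probability, because there are at most $2^r\binom{3r}r\le16^r$ such vectors.

Consider the following chain on pairs $(c,y)\in\mathbf Z_p^2$. At each step $y$ increases by $1$, and the counter $c$ increases by $1$ with probability $1/p$. Whenever $c$ passes from $p-1$ to $0$, an independent uniformly chosen $g_i$ is also added to $y$. The kernel is a mixture of permutations, so $\pi$ is uniform.

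A full turn of the counter takes mean time $p^2$. During each stay at a given counter value, $y$ visits all of $\mathbf Z_p$ with probability at least $1/e$. By Wald's identity, all mean hitting times are at most $(1+e)p^2\le4p^2$. So by (16), $(*)$ holds with $b=0$ and $L=\lceil4p^2/\epsilon^2\rceil$.

**Proposition 8.** *Let $p$ be large and $n\le(r/2-3)p^2$. For this chain there is no choice of $m\ge1$, $\{\pi_j\}$ and $\mu_n$ for which part* (i) *and the second inequality of part* (ii) *of Theorem 3 hold with all errors at most $1/20$.*

**Proof.** Suppose there were such a choice. Then some $P^n(x,\cdot)$ is within $1/20$ of a mixture of the $\pi_j$, and (i) gives
$$\Big\|\frac1m\sum_{k=1}^mP^{n+k}(x,\cdot)-\pi\Big\|\le\frac3{20},\qquad\|P^{n+m}(x,\cdot)-P^n(x,\cdot)\|\le\frac3{20}. \tag{17}$$
Start the chain at $x=(c,y)$, with $0\le c<p$. Let $Q_t\sim\mathrm{Binomial}(t,1/p)$ count the moves of the counter up to time $t$. The number of $g_i$ added by then is $\lfloor(c+Q_t)/p\rfloor$. By Chebyshev's inequality, $\mathbf P(|Q_t-t/p|>p/8)=o(1)$, uniformly in $t\le rp^2$.

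Suppose first that $m\le p^2/2$. At each of the times $n+1,\dots,n+m$, with probability $1-o(1)$, the counter lies in one fixed arc of at most $3p/4+1$ points. So the first distance in (17) is at least $1/4-o(1)$, a contradiction.

For the case $m>p^2/2$ we need an observation. Let $A_j$ be the set of sums of $j$ of the $g_i$, with repetition allowed. *If $j+1\le r/2$, then a sum of more than $j$ independent uniformly chosen $g_i$ lies in any given translate of $A_j$ with probability at most $1/2$.*

To see this, condition on all but $j+1$ of the terms, and let $v\in\mathbf Z^r$ count how often each $g_i$ occurs among those $j+1$. Membership of the translate means that $\sum(v_i-v_i')g_i$ takes a prescribed value, for some count vector $v'$ of total $j$. By the choice of the $g_i$, this value determines $v-v'$. The coordinates of $v-v'$ sum to $1$, so one fixed coordinate $i$ is positive. This forces $v_i\ge1$, an event of probability at most $(j+1)/r$.

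Now let $E$ be the set of states that the chain can occupy at time $n$ with $|Q_n-n/p|\le p/8$. Then $P^n(x,E)=1-o(1)$. Since $m>p^2/2$, we have $Q_{n+m}>n/p+p/8$ with probability $1-o(1)$. Condition on such a value of $Q_{n+m}$.

At most one integer $Q$ with $|Q-n/p|\le p/8$ is congruent to $Q_{n+m}$ modulo $p$. If there is none, then $X_{n+m}\notin E$. Otherwise $Q_{n+m}\ge Q+p$, so more than $j=\lfloor(c+Q)/p\rfloor$ of the $g_i$ have been added, and $j+1\le r/2$. The event $X_{n+m}\in E$ requires their sum to lie in a fixed translate of $A_j$. Hence $P^{n+m}(x,E)\le1/2+o(1)$, which contradicts the second inequality in (17). ∎

For fixed $\epsilon$, the time $(r/2-3)p^2$ is of order $L\log L$. So for each sufficiently small fixed $\epsilon$, and $b=0$, the threshold $N$ in Theorem 3 has the best possible order in $L$.
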